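# Asymptotically Minimax Estimation of a Distribution Function from Length Biased Data When the Density Is Positive at the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

A length biased sample has density $xf(x)/\mu$, where $f$ is the population density and $\mu$ is its mean. The efficiency theory for Cox's estimator of the distribution function $F$ requires a moment condition that fails whenever $f$ is continuous and $f(0)>0$, as for the exponential law. We obtain the exact asymptotic minimax risk in this case. The result holds over a scale of classes that runs from Hölder to analytic smoothness near the origin, with $\mu$ bounded above and $f(0)$ bounded below.

The optimal Kolmogorov error is $\{\mu f(0)\tau_n/n\}^{1/2}$ times the maximum modulus of a Brownian motion, with $\tau_n$ explicit. For Hölder smoothness $s$ we have $\tau_n\sim(\log n)/(2s+2)$, and for every analytic class $\tau_n\sim2\log\log n$. Cox's estimator has efficiency $1/(s+1)$ in the first case and zero in the second. The bound is attained by correcting Cox's weights with a Legendre polynomial. We also determine the exact price that an estimator optimal for analytic densities must pay on Hölder classes.

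## 1 Introduction

A sample is length biased when the chance of recording a unit is proportional to its size. The observations $X_1,\dots,X_n$ are then independent with density

$$g(x)=\mu^{-1}xf(x),\quad x\ge0,\qquad \mu=\int_0^\infty xf(x)\,dx<\infty. \tag{1.1}$$

Most nonparametric methods for such data start from the estimators of Cox [3],

$$\mu_n=\Big(\frac1n\sum_{i=1}^n\frac1{X_i}\Big)^{-1},\qquad F_n(x)=\frac{\mu_n}{n}\sum_{i=1}^n\frac{I\{X_i\le x\}}{X_i}. \tag{1.2}$$

Vardi [21] studied $F_n$ as the nonparametric maximum likelihood estimator, and Gill, Vardi and Wellner [8] proved its efficiency. Their asymptotic theory requires

$$E(X_1^{-2})=\mu^{-1}\int_0^\infty x^{-1}f(x)\,dx<\infty. \tag{1.3}$$

Under (1.3), $F_n$ has the role that Dvoretzky, Kiefer and Wolfowitz [5] established for the empirical distribution function. Smoothing then improves only second order terms [see Efromovich [6]].

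Chaubey and Li [2] smooth $F_n$ with asymmetric kernels, paying particular attention to densities with $f(0)>0$. Their normal limit theorems assume (1.3), which excludes every continuous density of this kind. In their simulations such densities are estimated much better when the normalizing sum in (1.2) is replaced by

$$\sum_{i=1}^n Q(X_i/\varepsilon)/X_i, \tag{1.4}$$

where $Q$ is a distribution function. They introduce (1.4) to restore unit mass, but it also changes the weights of the smallest observations. This suggests two questions. Are the weights $1/X_i$ the right ones when $f(0)>0$, and how accurately can $F$ then be estimated?

The closest results that we know concern other models. In Wicksell's problem, Groeneboom and Jongbloed [11] found the rate $(\log n/n)^{1/2}$ at a fixed point. Golubev and Levit [10] and Gili, Jongbloed and van der Vaart [7] obtained efficient constants that depend on a Hölder exponent. For inverse probability weighted means, Khan and Tamer [12] showed that the root-$n$ rate can fail. Ma and Wang [15] and Sasaki and Ura [18] combine trimming with polynomial bias correction. The minimax risk of a single linear functional is described through a modulus of continuity by Donoho and Liu [4]; see also Mou et al. [16].

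We prove a theorem of Dvoretzky–Kiefer–Wolfowitz type for (1.1), over classes of densities that are positive at the origin, smooth near it, and have bounded mean. Smoothness now changes the first order term. For the mean on Hölder classes, our result is the counterpart of [7, 10]. The results for the whole distribution function, the formula for infinitely smooth classes and the exact cost of adaptation appear to be new.

Section 2 gives the estimators and the theorems, and Section 3 compares the estimators. The proofs are in the appendix.

## 2 Preliminary Notions and New Estimators

Throughout, $n$ is large, $\ell=\log\log n$, and $\|\cdot\|$ is the supremum norm. We write $G$ and $G_n$ for the true and empirical distribution functions of the $X_i$. Let $W$ be a standard Brownian motion and $W^*=\max_{0\le t\le1}|W(t)|$.

For $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$, put

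$$|f|_s=\frac1{r!}\sup_{0\le x<y\le1}\frac{|f^{(r)}(y)-f^{(r)}(x)|}{(y-x)^\alpha},$$

with $|f|_s=\infty$ if the derivative does not exist. A *profile* is a nondecreasing function $R:(0,\infty)\to[1,\infty]$ that is finite somewhere. Fix $B>1$, and let $\mathcal F(R)$ be the class of densities on $[0,\infty)$ such that

**A.** $|f|_s\le R(s)^{s+1}$ for every $s>0$;

**B.** $\mu\le B$ and $f(0)\ge1/B$.

No smoothness is required beyond $x=1$. Any other interval $[0,x_0]$ can be treated by rescaling.

A *Hölder class* of order $s_0$ has $R$ constant on $(0,s_0]$ and infinite afterwards. An *analytic class* has $R$ constant. Every density that is real analytic on $[0,1]$, with $f(0)>0$ and finite mean, belongs to an analytic class.

We call $f_0\in\mathcal F(R)$ *interior* if it is positive on $[0,1]$, the inequalities in B are strict, and A holds with an extra constant factor less than one. The uniform density on $[0,1]$ is interior to every class.

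The minimax risk will be expressed through

$$\beta_n=\inf_{s>0}\Big\{\log R(s)+\frac{\log n}{2s+2}\Big\},\qquad \tau_n=2\log\log n+\beta_n,\qquad \sigma_n^2(f)=\frac{D\,\tau_n}{n}, \tag{2.1}$$

where $D=D(f)=\mu f(0)$.

The construction rests on two properties of the Legendre polynomial $P_k$. Write $p(y)=P_k(1-2y)$. Then $p(0)=1$, $|p|\le1$ on $[0,1]$, and $p$ is orthogonal on $[0,1]$ to all polynomials of lower degree.

**Lemma 2.1** *(a) $\int_0^1\{1-p(y)\}^2y^{-1}dy=2\sum_{j=1}^k1/j$.*

*(b) If $q$ is a polynomial of degree at most $m\le k/4$, then*

$$\max_{0\le x\le1}\Big|\int_0^xp(y)q'(y)\,dy\Big|\le\frac{2m}k\max_{[0,1]}|q|.$$

### 2.1 Legendre Correction of Cox's Estimator

Take $m=\lceil\log n\rceil$ and $k=\lceil m\ell^2\rceil$. For $0<h\le1$ define

$$\kappa_h(x)=1-p(x/h)I\{x\le h\},\qquad U_h(x)=\frac1n\sum_{i=1}^n\frac{\kappa_h(X_i)}{X_i}I\{X_i\le x\},\qquad \hat\mu_h=\frac1{U_h(\infty)}. \tag{2.2}$$

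The weights $\kappa_h(x)/x$ are nonnegative and bounded. If $f$ is a polynomial of degree less than $k$ on $[0,h]$, then $U_h(x)$ is exactly unbiased for $F(x)/\mu$ at every $x\ge h$.

For $x<h$ an oscillating bias remains, which we remove as follows. For a bounded function $H$, let $\Pi H$ be the polynomial of degree at most $m$ that interpolates $H$ at the $m+1$ Chebyshev nodes of $[0,h]$. Put

$$(AH)(x)=\int_0^{x\wedge h}p(y/h)\,(\Pi H)'(y)\,dy.$$

By orthogonality, $AH$ vanishes on $[h,\infty]$. The norm of $\Pi$ on $[0,h]$ is $O(\log m)$ [17], so Lemma 2.1(b) gives

$$\|A\|=O(1/\ell). \tag{2.3}$$

We may therefore define

$$\hat U_h=(I-A)^{-1}U_h,\qquad \hat F_h(x)=\min\Big\{1,\ \hat\mu_h\sup_{y\le x}\hat U_h(y)\Big\}. \tag{2.4}$$

Computing $\hat U_h$ amounts to solving $m+1$ linear equations, and $\hat F_h$ is a proper distribution function.

**Theorem 2.1** *Let $R$ be any profile. Let $L:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and of at most polynomial growth. With infima taken over all estimators,*

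$$\text{(a)}\qquad\lim_{n\to\infty}\ \inf_{\tilde F}\ \sup_{f\in\mathcal F(R)}E_f\,L\Big(\frac{\|\tilde F-F\|}{\sigma_n(f)}\Big)=E\,L(W^*),$$

$$\text{(b)}\qquad\lim_{n\to\infty}\ \inf_{\tilde\mu}\ \sup_{f\in\mathcal F(R)}E_f\,L\Big(\frac{|\mu/\tilde\mu-1|}{\sigma_n(f)}\Big)=E\,L(|W(1)|).$$

*The limits are attained by $\hat F_h$ and $\hat\mu_h$ with $h=e^{-\beta_n-1}$. They are unchanged if the suprema are restricted to $\max_{[0,1]}|f-f_0|\le\epsilon$, for any interior $f_0$ and any $\epsilon>0$.*

**Remark 1:** Since $EW^*=\sqrt{\pi/2}$, the optimal expected Kolmogorov distance on an analytic class is

$$\{\pi\,\mu f(0)\,n^{-1}\log\log n\}^{1/2}$$

in the sense of (a). The constant does not depend on the radius of analyticity.

For Cox's estimators, $\tau_n$ is replaced by $\frac12\log n$, however smooth $f$ may be.

**Theorem 2.2** *For every profile $R$ and every $f\in\mathcal F(R)$,*

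$$\Big(\frac{2n}{D\log n}\Big)^{1/2}\|F_n-F\|\xrightarrow{d}W^*,\qquad \Big(\frac{2n}{D\log n}\Big)^{1/2}\Big(\frac\mu{\mu_n}-1\Big)\xrightarrow{d}W(1).$$

*Their efficiency relative to Theorem 2.1 is therefore*

$$\lim_{n\to\infty}\frac{2\tau_n}{\log n}=\frac1{\bar s+1}<1,\qquad \bar s=\sup\{s:R(s)<\infty\}\in(0,\infty].$$

### 2.2 Estimation with Unknown Smoothness

We combine the estimators $\hat F_h$ using the ideas of Lepski [14] and of Goldenshluger and Nemirovski [9]. First estimate $D$ by

$$\hat D=2\sqrt n\,G_n(n^{-1/4})\Big\{\frac1n\sum_{i=1}^n\frac1{X_i\vee n^{-1/4}}\Big\}^{-2}.$$

Let $\eta=\ell^{-1/4}$, and put

$$T_j=2\ell(1+\eta)^j,\qquad h_j=e^{2\ell-T_j},\qquad z_j=(1+3\eta)\{2\hat D\,T_j(\log T_j)/n\}^{1/2}.$$

Here $1\le j\le J$, where $J$ is the largest index with $\log(1/h_J)\le\frac12\log n-\sqrt{\log n}$. Starting from $\hat F^{(1)}=\hat F_{h_1}$, define pointwise

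$$\hat F^{(j)}=\operatorname{median}\{\hat F_{h_j}-z_j,\ \hat F^{(j-1)},\ \hat F_{h_j}+z_j\},\qquad \hat F^{\rm ad}=\hat F^{(J)}. \tag{2.5}$$

This is a distribution function, and it depends only on the data.

**Theorem 2.3** *(a) On every analytic class, $\hat F^{\rm ad}$ attains the limit in Theorem 2.1(a) for $L(u)=u^2$. For every profile $R$,*

$$\sup_{f\in\mathcal F(R)}\frac{E_f\|\hat F^{\rm ad}-F\|^2}{\sigma_n^2(f)}\le(2+o(1))\log\tau_n.$$

*(b) Let $R$ satisfy $\tau_n/\ell\to\infty$. If an estimator has $E_{f_0}\|\tilde F-F_0\|^2=O(\ell/n)$ at one interior $f_0\in\mathcal F(R)$, then*

$$\sup_{f\in\mathcal F(R)}\frac{E_f\|\tilde F-F\|^2}{\sigma_n^2(f)}\ge(2-o(1))\log(\tau_n/\ell).$$

**Remark 2:** Part (b), with $f_0$ uniform, applies to every estimator whose squared error risk is rate optimal on an analytic class. The two bounds agree whenever $\log\tau_n/\log\ell\to\infty$. In particular, on a Hölder class of order $s_0$ the exact adaptive risk is

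$$\frac{\mu f(0)}{s_0+1}\cdot\frac{\log n\,\log\log n}{n}.$$

## 3 Comparison of the Estimators

Table 1 evaluates (2.1) for several profiles.

**Table 1: Optimal variance factor and efficiency of Cox's estimator**

| Class | $R(s)$ | $\tau_n\sim$ | $2\tau_n/\log n\sim$ |
|---|---|---|---|
| Hölder, order $s_0$ | $R_0$ up to $s_0$, then $\infty$ | $(\log n)/(2s_0+2)$ | $1/(s_0+1)$ |
| A $C^\infty$ class | $e^s$ | $(2\log n)^{1/2}$ | $(8/\log n)^{1/2}$ |
| Gevrey, order $\gamma>1$ | $R_0(1+s)^{\gamma-1}$ | $(\gamma+1)\ell$ | $2(\gamma+1)\ell/\log n$ |
| Analytic | $R_0$ | $2\ell$ | $4\ell/\log n$ |

For Lipschitz densities, the smoothness assumed in [2], Cox's estimator asymptotically needs twice as many observations as $\hat F_h$. With two bounded derivatives it needs three times as many.

The gain depends on allowing $\kappa_h$ to exceed one. Suppose instead that the weights are $\kappa(x)/x$ with $0\le\kappa\le1$, as in trimming or in (1.4). The resulting estimator of $1/\mu$ has relative bias of size $b=\int(1-\kappa)f$. For every $a>0$,

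$$\mu\int_0^\infty\frac{\kappa^2f}{x}\,dx\ \ge\ \mu\int_a^\infty\frac fx\,dx-\frac{2\mu b}a.$$

Take $a=(\log n/n)^{1/2}$. If $b=O(a)$, the right side is $(\frac12+o(1))D\log n$. Thus damping alone cannot bring the variance below the value in Theorem 2.2 while keeping the bias of acceptable order.

The proofs also give a confidence band. If $P(W^*>c_\alpha)=\alpha$, then by (4.3) and (4.9) below the band

$$\hat F_h\pm c_\alpha(\hat D\tau_n/n)^{1/2},\qquad h=e^{-\beta_n-1},$$

has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal F(R)$.

All of these comparisons are limits in which the leading terms grow logarithmically or more slowly. We make no claim about their accuracy at moderate sample sizes.

## 4 Appendix

The letters $c,C$ denote positive constants. A profile is finite at some $s\le1$, so the members of $\mathcal F(R)$ satisfy a common Hölder condition on $[0,1]$. Consequently, uniformly over the class,

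$$\max_{[0,1]}f\le C,\qquad c\le\mu,\,D\le C,\qquad\int_0^1\frac{|f(x)-f(0)|}x\,dx\le C,\qquad 2\ell\le\tau_n\le(\tfrac12-c)\log n. \tag{4.1}$$

### 4.1 Proof of Lemma 2.1

**Proof:** (a) The function $(1-p)/y$ is a polynomial of degree $k-1$, and so it is orthogonal to $p$. The integral therefore equals $\int_0^1(1-p)y^{-1}dy$.

For $p_j(y)=P_j(1-2y)$, the Legendre recurrences give $j(p_{j-1}-p_j)=-y(p_j+p_{j-1})'$. Since $p_j(0)=1$ and $p_j(1)=(-1)^j$, we obtain $\int_0^1(p_{j-1}-p_j)y^{-1}dy=2/j$. Summing over $j$ proves (a).

(b) Norms in this proof are taken on $[0,1]$. Let $a(y)=y(1-y)$ and $q_1=aq''$, a polynomial of degree at most $m$. Legendre's equation is $(ap')'=-k(k+1)p$. Two integrations by parts give

$$k(k+1)\int_0^xpq'=-(ap'q')(x)+(pq_1)(x)-\int_0^xpq_1'.$$

Substitute $y=\sin^2(\vartheta/2)$ and apply Bernstein's inequality for trigonometric polynomials. This yields

$$\sqrt a\,|p'|\le k,\qquad \sqrt a\,|q'|\le m\|q\|,\qquad |aq''+\tfrac12(1-2y)q'|\le m^2\|q\|.$$

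Markov's inequality $\|q'\|\le2m^2\|q\|$ then gives $\|q_1\|\le2m^2\|q\|$.

Let $M<\infty$ be the norm of $q\mapsto\int_0^{\cdot}pq'$ on polynomials of degree at most $m$. We have shown that

$$M\le m/k+2(m/k)^2(1+M).$$

For $m/k\le1/4$ this implies $M\le2m/k$. ∎

### 4.2 A Gaussian Approximation

Below, $\zeta$ denotes a nonnegative random variable that may change from line to line. Each of its moments is bounded uniformly in $n$, $h$ and $f\in\mathcal F(R)$.

**Lemma 4.1** *Let $f\in\mathcal F(R)$ and $\beta_n+1\le\log(1/h)\le\frac12\log n-\sqrt{\log n}$. Then, uniformly,*

$$V:=\mu\int_0^\infty\frac{\kappa_h^2f}x\,dx=D\{2\ell+\log(1/h)\}+O(\log\ell). \tag{4.2}$$

*On a suitable probability space, with $N$ standard normal and $W^*$ distributed as above,*

$$\sqrt n\,|\mu/\hat\mu_h-1|\le\sqrt V|N|+\zeta,\qquad \sqrt n\,\|\hat F_h-F\|\le(1+C/\ell)\sqrt V\,W^*+\zeta. \tag{4.3}$$

**Proof:** By (4.1) and $0\le\kappa_h\le2$, we have $V=D\int_0^1\kappa_h^2x^{-1}dx+O(1)$. By Lemma 2.1(a) this integral is $\log(1/h)+2\log k+O(1)$, which proves (4.2).

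*Stochastic term.* The theorem of Komlós, Major and Tusnády [13] provides a Brownian motion $W_0$ such that

$$\Delta=\big\|\sqrt n(G_n-G)-\{W_0\circ G-G\,W_0(1)\}\big\|$$

satisfies $P(\sqrt n\Delta>C\log n+y)\le Ce^{-cy}$ for all $y>0$, with absolute constants.

Put $\xi(x)=\mu\kappa_h(x)/x$ and $V(x)=\int_0^x\xi^2dG$, so that $V(\infty)=V$. The polynomial $(1-p)/y$ is bounded by $2k^2$, by Markov's inequality, and it has at most $k$ monotone pieces. Hence the supremum and the total variation of $\xi$ are at most $Ck^3/h$. By the assumption on $h$, this is $o(\sqrt n/\log n)$. Also $\int\xi\,dG\le2$.

The process $\int_0^x\xi\,d(W_0\circ G)$ can be written as $W(V(x))$ for a Brownian motion $W$. Integration by parts now gives

$$Z(x):=\sqrt n\int_0^x\xi\,d(G_n-G),\qquad \|Z-W(V(\cdot))\|\le\zeta. \tag{4.4}$$

In the rest of this proof, set $N=V^{-1/2}W(V)$ and $W^*=V^{-1/2}\max_{v\le V}|W(v)|$.

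*Bias.* Since $R$ is nondecreasing, restricting the infimum in (2.1) to $s\le m$ increases it by at most $1/2$. So some $s\le m$ satisfies $\{R(s)h\}^{s+1}\le n^{-1/2}$. The corresponding Taylor polynomial $f_*$ of $f$ at zero has degree less than $m$, and $\int_0^h|f-f_*|\le n^{-1/2}$.

By (2.2) and (2.4),

$$(I-A)(\mu\hat U_h-F)=n^{-1/2}Z+b,\qquad b(x)=(AF)(x)-\int_0^{x\wedge h}p(y/h)f(y)\,dy.$$

The function $b$ depends linearly on $f$ and vanishes when $f$ is replaced by $f_*$. Therefore $\|b\|\le(1+\|A\|)n^{-1/2}$.

Let $Y=\sqrt n(\mu\hat U_h-F)$. From (2.3), (4.4) and $(AH)(\infty)=0$ we get

$$\|Y-W(V(\cdot))\|\le C\ell^{-1}\sqrt V\,W^*+\zeta,\qquad |Y(\infty)-W(V)|\le\zeta. \tag{4.5}$$

Since $Y(\infty)=\sqrt n(\mu/\hat\mu_h-1)$, the first part of (4.3) follows.

*Normalization.* We have

$$\sqrt n(\hat\mu_h\hat U_h-F)=(\hat\mu_h/\mu)\{Y-F\,Y(\infty)\}. \tag{4.6}$$

By (4.1), $F(x)\le C(x\wedge1)$ and $V-V(x)\le C\{1+\log_+(1/x)\}$. Hence $F(x)\le Ce^{-c\{V-V(x)\}}$, and

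$$\sup_x\big|W(V(x))-F(x)W(V)-\{1-F(x)\}W(V(x))\big|\le C\sup_{v\le V}e^{-cv}|W(V)-W(V-v)|\le\zeta. \tag{4.7}$$

The event $|Y(\infty)|>\sqrt n/\ell$ has probability smaller than every power of $1/n$. As $\|\hat F_h-F\|\le1$, its contribution can be absorbed into $\zeta$. Off this event, $\hat\mu_h/\mu\le1+2/\ell$.

Finally, the running supremum and the truncation in (2.4) cannot increase the distance to a distribution function. Combining (4.5)–(4.7) proves the second part of (4.3). ∎

### 4.3 A Least Favourable Family

As in [7, 10], we perturb $f$ by a regularized singularity. Here the regularization must satisfy bounds on all derivatives at once, so we use an entire function of order $1/2$.

**Lemma 4.2** *Fix an interior $f_0\in\mathcal F(R)$ and an integer $d\ge3$. Put $\sigma=\sigma_n(f_0)$ and $\varepsilon_j=\exp\{-(1-j/d)\tau_n\}$ for $1\le j\le d-1$. For large $n$ there are densities $f_\theta\in\mathcal F(R)$, indexed by $\theta\in\mathbb R^{d-2}$ with $|\theta|^2\le2\log\tau_n$, for which the following hold uniformly in $\theta$.*

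*(i) $\max_{[0,1]}|f_\theta-f_0|\to0$ and $\sigma_n(f_\theta)/\sigma\to1$.*

*(ii) $g_\theta/g_0=1+c_\theta\,\theta^\top v$, where $c_\theta\to1$, $E_0v=0$, $nE_0vv^\top\to I$ and $\|v\|\le n^{-c}$.*

*(iii) For $1\le j\le d-2$,*

$$F_\theta(\varepsilon_{j+1})-F_0(\varepsilon_{j+1})=\sigma\{d^{-1/2}(\theta_1+\dots+\theta_j)+o(|\theta|)\}.$$

*The same expression with $j=d-2$ holds for $\mu_0/\mu_\theta-1$.*

**Proof:** Put

$$S(y)=\frac{\sin\sqrt y}{\sqrt y},\qquad \Phi(y)=\frac{1-S(y)}y,\qquad \phi_\varepsilon(x)=\varepsilon^{-1}\Phi(x/\varepsilon).$$

Induction and integration by parts give

$$S^{(r)}(y)=\frac{(-1)^r}{4^rr!}\int_0^1(1-t^2)^r\cos(t\sqrt y)\,dt.$$

Since $\Phi(y)=-\int_0^1S'(ty)\,dt$, we have $|\Phi^{(r)}|\le4^{-r-1}/(r+1)!$ on $[0,\infty)$. Apply this with $r+1$ to increments of length at most one, and with $r$ to longer increments. For $s=r+\alpha$ we obtain

$$|\phi_\varepsilon|_s\le\frac{\varepsilon^{-s-1}}{\{(r+1)!\}^2}\le\Big\{\frac{C_0}{\varepsilon(s+1)^2}\Big\}^{s+1},$$

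where $C_0$ is absolute.

We claim that, for large $n$,

$$n^{-1/2}|\phi_{\varepsilon_j}|_s\le R(s)^{s+1}\quad\text{for all }s>0\text{ and }1\le j\le d-1. \tag{4.8}$$

Suppose $R(s)<\infty$, and let $u=\log R(s)+(\log n)/(2s+2)$. It suffices to show that

$$(1-1/d)\tau_n+\log C_0\le u+2\log(s+1).$$

Now $u\ge\beta_n$. Also $s+1\ge(\log n)/(2u)$, because $R\ge1$. Therefore

$$u+2\log(s+1)\ge2\ell+u-2\log(2u)\ge\{1-1/(2d)\}\tau_n-C_d.$$

Since $\tau_n\to\infty$, this proves (4.8).

Define

$$\psi_j=(\phi_{\varepsilon_j}-\phi_{\varepsilon_{j+1}})I_{[0,1]},\qquad\delta=\Big\{\frac{d\,D(f_0)}{n\tau_n}\Big\}^{1/2},\qquad f_\theta=\frac{f_0+\delta\sum_j\theta_j\psi_j}{1+\delta\sum_j\theta_j\int\psi_j}.$$

We have $|x\phi_\varepsilon(x)-I\{x>\varepsilon\}|\le\min\{x/\varepsilon,(\varepsilon/x)^{1/2}\}$. Consequently,

$$x\psi_j(x)=I\{\varepsilon_j<x\le\varepsilon_{j+1}\}+e_j(x),\qquad\int_0^1(|e_j|+e_j^2)\frac{dx}x\le C.$$

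It follows that $\int\psi_j=\tau_n/d+O(1)$, that $\int x\psi_j=O(1)$, and that

$$\int_0^{\varepsilon_{i+1}}\psi_j=I\{j\le i\}\,\tau_n/d+O(1).$$

Since $\delta\tau_n/d=\sigma/\sqrt d$ and $F_0(\varepsilon_{d-1})\to0$, these relations give (iii).

By (4.1), $\delta\|\psi_j\|\le C\delta e^{\tau_n}\le n^{-c}$. Hence $f_\theta$ is a density, and (i) and condition B hold. Condition A follows from (4.8), because $\sqrt n\,\delta|\theta|\to0$ and $f_0$ is interior.

For (ii), take $v_j=\delta\{\psi_j/f_0-E_0(\psi_j/f_0)\}$, with the ratio set to zero beyond $x=1$. Then

$$nE_0v_iv_j=n\delta^2\Big\{\int_0^1\frac{x\psi_i\psi_j}{\mu_0f_0}\,dx+O(1)\Big\}\to I\{i=j\}.$$

The remaining assertions of (ii) follow from $g_\theta\propto xf_\theta$ and the bounds above. ∎

### 4.4 Proof of Theorem 2.1

**Proof:** Let $h=e^{-\beta_n-1}$. Lemma 4.1 applies by (4.1), and $V/(D\tau_n)\to1$ uniformly. Since $\tau_n\to\infty$, (4.3) and uniform integrability give the upper bounds in (a) and (b).

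For the lower bounds we use the Hájek–Le Cam theorem in the following form [19, Theorem 3.11.5]. Suppose that, for each fixed $\theta\in\mathbb R^{d-2}$, the log likelihood ratio under $P_0$ is $\theta^\top\Delta_n-|\theta|^2/2+o_P(1)$, where $\Delta_n$ converges in law to a standard normal vector $\mathbf N$. Suppose also that a vector parameter satisfies $\{\gamma_n(\theta)-\gamma_n(0)\}/\sigma\to M\theta$. Then, for any estimators $\tilde\gamma_n$,

$$\sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\theta\in\Theta}E_\theta L\big(\|\tilde\gamma_n-\gamma_n(\theta)\|/\sigma\big)\ge E\,L(\|M\mathbf N\|).$$

The likelihood expansion follows from Lemma 4.2(ii), Taylor's formula and the Lindeberg theorem, with $\Delta_n=\sum_iv(X_i)$.

Take $\gamma_n(\theta)=(F_\theta(\varepsilon_{j+1}))_{j\le d-2}$, and fix $\lambda<1$. By parts (i) and (iii) of Lemma 4.2, the lower limit of the minimax risk in (a) is at least

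$$E\,L\Big(\lambda\max_{j\le d-2}|W(j/d)|\Big).$$

Let $\lambda\uparrow1$ and $d\to\infty$. The same argument with $\gamma_n(\theta)=\mu_0/\mu_\theta$ proves (b).

By Lemma 4.2(i), the densities used lie eventually in every neighbourhood of $f_0$. This proves the local statement. ∎

### 4.5 Proof of Theorem 2.2

**Proof:** Let $Y(x)=\sqrt n\int_0^x\mu y^{-1}d(G_n-G)(y)$. Split the range of integration at $a'=n^{-1/2}/\log n$ and $a=n^{-1/2}\log^2n$.

The part over $[0,a']$ is $o_P(1)$, because $nG(a')\to0$ and $\sqrt nF(a')\to0$.

For the part over $(a',a]$, symmetrize, condition on the sample and apply Doob's inequality. Its expected squared supremum is at most $16\mu\int_{a'}^af(y)y^{-1}dy=O(\ell)$.

For the remaining part, the proof of (4.4) applies with $\xi(y)=\mu y^{-1}I\{y>a\}$. Thus

$$\|Y-W(V(\cdot))\|=O_P(\sqrt\ell),\qquad V=V(\infty)\sim\tfrac12D\log n.$$

Taking $x=\infty$ gives the limit for $\mu_n$.

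The identities and bounds behind (4.6) and (4.7) remain valid, and they give

$$\sqrt{n/V}\,\|F_n-F\|=V^{-1/2}\sup_x\{1-F(x)\}|W(V(x))|+o_P(1).$$

At $x=1/\log n$ we have $F(x)\to0$ and $V(x)/V\to1$. Hence the right side converges in law to $W^*$.

Finally, (2.1) gives $\tau_n/\log n\to1/(2\bar s+2)$. ∎

### 4.6 Proof of Theorem 2.3

**Proof:** (a) The two averages in $\hat D$ have means $f(0)/\mu+O(n^{-c})$ and $1/\mu+O(n^{-c})$. Their summands lie in $[0,2\sqrt n]$. Bernstein's inequality therefore gives

$$\sup_{f\in\mathcal F(R)}P_f(|\hat D/D-1|>1/\ell)=O(n^{-2}). \tag{4.9}$$

The loss is at most one, so we may work on the event $\Omega=\{|\hat D/D-1|\le1/\ell\}$.

Let $j_*$ be the first index with $\log(1/h_j)\ge\beta_n+1$. It exists by (4.1), and $T_{j_*}\sim\tau_n$. Write $E_j=\|\hat F_{h_j}-F\|$. Each step in (2.5) is a pointwise projection onto an interval. Hence, for $j\ge2$,

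$$\|\hat F^{(j)}-F\|\le E_j+z_j,\qquad\|\hat F^{(j)}-F\|\le\max\{\|\hat F^{(j-1)}-F\|,\ (E_j-z_j)_+\}.$$

It follows that

$$\|\hat F^{\rm ad}-F\|\le E_{j_*}+z_{j_*}I\{j_*>1\}+\max_{j>j_*}(E_j-z_j)_+. \tag{4.10}$$

For $j\ge j_*$, Lemma 4.1 applies with $V_j=DT_j\{1+O(\ell^{-1}\log\ell)\}$. On $\Omega$, for large $n$,

$$\sqrt n\,z_j\ge(1+C/\ell)(1+\eta)\sqrt{2V_j\log T_j}+\eta\sqrt{V_j}.$$

The reflection principle gives $E(W^*-y)_+^2\le4e^{-y^2/2}$. Also $E(\zeta-y)_+^2\le E\zeta^4/y^2$. By (4.3),

$$n\sum_{j>j_*}E\{(E_j-z_j)_+^2I_\Omega\}\le C\sum_{j\ge1}\Big(T_j^{-2\eta}+\frac1{\eta^2T_j}\Big)=O(\eta^{-2})=o(\ell).$$

Thus the last term in (4.10) is $o(\sigma_n(f))$ in root mean square, uniformly in $f$.

On an analytic class $\beta_n$ is bounded, while $\log(1/h_1)=2\ell^{3/4}\to\infty$. So $j_*=1$, and the first assertion follows from (4.3).

For a general profile, $E_{j_*}$ is $O(\sigma_n(f))$ in root mean square. On $\Omega$ we have $z_{j_*}^2\sim2\sigma_n^2(f)\log\tau_n$. This proves the second assertion.

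(b) We use a two point argument of the kind introduced by Lepski [14] and developed by Brown and Low [1] and Tsybakov [20]. Put $\rho=\tau_n/\ell$ and fix $0<\lambda<\lambda'<1$. In Lemma 4.2, choose $\theta$ with equal positive coordinates and $|\theta|^2=2\lambda\log\rho$. By (iii),

$$\|F_\theta-F_0\|^2\ge(1-o(1))\,2\lambda(1-2/d)\,\sigma^2\log\rho. \tag{4.11}$$

By (ii), under $P_\theta$ the log likelihood ratio has mean $(1+o(1))\lambda\log\rho$ and variance $O(\log\rho)$. It is therefore at most $\lambda'\log\rho$ with probability tending to one.

Let $\mathcal A=\{\|\tilde F-F_0\|>\sigma\}$. The hypothesis and Markov's inequality give $P_0(\mathcal A)=O(1/\rho)$. Hence

$$P_\theta(\mathcal A)\le\rho^{\lambda'}P_0(\mathcal A)+o(1)\to0.$$

Off $\mathcal A$ we have $\|\tilde F-F_\theta\|\ge\|F_\theta-F_0\|-\sigma$. With (4.11) and Lemma 4.2(i), this gives

$$\frac{E_\theta\|\tilde F-F_\theta\|^2}{\sigma_n^2(f_\theta)}\ge(1-o(1))\,2\lambda(1-2/d)\log\rho.$$

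Letting $\lambda\uparrow1$ and $d\to\infty$ completes the proof. ∎
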